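# DECENTRALIZED PROXIMAL GRADIENT METHOD WITH MESSAGE SIZE SET BY THE SHARED REGULARIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proximal step can discard most of the information in a gradient. We measure what remains by the *proximal entropy* of the regularizer. Consider a smooth non-convex loss and any shared convex regularizer, under the proximal Polyak–Łojasiewicz condition and a gradient bound on the initial level set. We construct a method for time-varying networks that converges linearly down to the error floor of the inexact gradient. Its message size is at most the proximal entropy, up to polylogarithmic factors. It uses shared randomness, and local computation is not restricted.

For two nodes that must agree on their output, and condition number one, the same quantity characterizes the deterministic bit complexity for every regularizer. This holds up to one logarithm and a constant rescaling of the gradient bound. For the $\ell_1$, group and nuclear norms at small target error, we also give lower bounds for randomized protocols that match up to logarithms.

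## INTRODUCTION

Suppose that $n$ nodes jointly solve

$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

The loss $f_i$ is private to node $i$, and the convex regularizer $r$ is known to all nodes. Often $r$ is chosen to make the solution sparse or of low rank, so that it can be described by far fewer than $d$ numbers.

Karimi et al. (2016) proved linear convergence of the proximal gradient method under the proximal Polyak–Łojasiewicz (PL) condition. Anonymous (n.d.), the starting point of this work, studies that method with inexact gradients over time-varying networks. One motivation given there is gradient compression. However, the error is measured in the Euclidean norm, and making it small takes order $d$ bits whatever the regularizer is.

Compressed methods with linear convergence are known (Li et al., 2021; Michelusi et al., 2022), but their bit guarantees grow at least linearly in $d$. For $r=0$ this is unavoidable (Tsitsiklis & Luo, 1987; Alistarh & Korhonen, 2021). Ghadiri et al. (2024) bound the bit complexity of several structured convex problems.

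Particular regularizers have been used to shorten messages. Distributed Frank–Wolfe methods do so at a sublinear rate (Bellet et al., 2015; Zheng et al., 2018). Grishchenko et al. (2021) obtain sparse messages after the support has been identified. Ivkin et al. (2019) sketch the large coordinates of stochastic gradients.

We ask how much of the gradient must be communicated for a given regularizer. To our knowledge, no previous result answers this for general $r$. The contributions are as follows.

1. **A proximal step from few bits.** We define a convex body of gradient errors that a proximal step tolerates. Its covering number defines the proximal entropy $\mathcal E$. Logarithmically many messages of $\mathcal E$ bits suffice for a step. They can be replaced by random linear sketches of nearly the same size (Section 2).

2. **Time-varying networks.** The sketches can be averaged by consensus. Under proximal PL and bounded gradients, this gives linear convergence with messages of $\tilde O(1+\mathcal E)$ bits (Section 3). For the penalty $\nu\|x\|_1$ and gradient bound $G$, this is $\tilde O(1+G^2/\nu^2)$ bits.

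3. **Lower bounds for every regularizer.** Two deterministic nodes that agree on a solution need $\mathcal E$ bits, with $G$ rescaled by a constant. Moreover, $\mathcal E$ is at most twice the number of bits needed to *describe* a proximal output to polynomially higher accuracy (Section 4).

The lower bounds concern the dependence on $r$. We do not show that the condition number and network factors in the upper bounds are necessary.

## 1 Problem Statement

**Notation.** $B$ is the Euclidean unit ball. $\mathcal N(A,S)$ is the least number of translates of $S$ that cover $A$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

### 1.1 Non-Distributed Case

**Assumption 1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz, $r$ is proper, closed and convex, and $F^*=\inf F$ is finite.*

**Assumption 2 (Proximal PL).** *For some $\mu\in(0,L]$, with $\kappa=L/\mu$, every $x\in\operatorname{dom}r$ satisfies*

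$$-\min_yQ_x(y)\ge\frac{F(x)-F^*}{\kappa},\qquad Q_x(y):=\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+r(y)-r(x).$$

Fix a starting point $x^0$ and a bound $\Delta\ge F(x^0)-F^*$. Let $\mathcal L=\{x:F(x)\le F^*+\Delta\}$.

**Assumption 3 (Inexact Bounded Gradient).** *At each $x\in\mathcal L$ the oracle returns $g$ with $\|g-\nabla f(x)\|\le\delta$. A known constant $G\ge\sqrt{2L\Delta}$ satisfies $\|\nabla f(x)\|+\delta\le G$ on $\mathcal L$.*

If $f,r\ge0$, then $\|\nabla f\|^2\le2Lf$. In that case one can take $\Delta=F(x^0)$ and $G=2\sqrt{LF(x^0)}+\delta$.

Put $\phi=\frac L2\|\cdot\|^2+r$ and let $\psi$ be its convex conjugate. Then

$$P(w):=\nabla\psi(w)=\operatorname{prox}_{r/L}(w/L),$$

and the proximal step from $x$ with gradient $g$ is $P(Lx-g)$. The map $P$ is $1/L$-Lipschitz. The map $w\mapsto w-LP(w)$ is $1$-Lipschitz, and $w-LP(w)\in\partial r(P(w))$. The function

$$D_w(v)=\psi(w+v)-\psi(w)-\langle P(w),v\rangle$$

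is convex and satisfies $0\le D_w(v)\le\|v\|^2/(2L)$.

**Definition 4.** *The tolerance body at $w$ of level $\eta>0$ is*

$$S_\eta(w)=\{v:\ \psi(w+v)+\psi(w-v)-2\psi(w)\le\eta\}.$$

*Let $\mathcal U_R=\{w:\|w-LP(w)\|\le R\}$. The proximal entropy of $r$ is*

$$\mathcal E(R,\eta)=\sup_{w\in\mathcal U_R}\log_2\mathcal N\big(RB,S_\eta(w)\big),$$

*where an empty supremum is zero.*

The set $S_\eta(w)$ is closed, convex and symmetric. It contains $\sqrt{L\eta}\,B$, and $D_w\le\eta$ on it. Hence $\mathcal E(R,\eta)\le d\log_2(1+2R/\sqrt{L\eta})$. The entropy can be much smaller than this when the body is large in most directions.

### 1.2 Distributed Minimization Problem

Node $i$ obtains a vector $g_i$ from its oracle, and $g=\frac1n\sum_ig_i$ satisfies Assumption 3. We assume $\|g_i\|\le G_{\rm loc}$ on $\mathcal L$, where $G_{\rm loc}\ge G$. The network model is that of Anonymous (n.d.), with nonnegative weights.

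**Assumption 5.** *The mixing matrices $W^t$ are nonnegative and doubly stochastic. Their off-diagonal entries vanish outside the links of round $t$. There are an integer $\tau\ge1$ and $\lambda\in(0,1)$ such that every product of $\tau$ consecutive matrices multiplies the norm of each zero-sum vector by at most $1-\lambda$.*

Write $\chi=\tau/\lambda$. All nodes know $r$, $x^0$ and the constants. Local computation is exact and free, and messages are bit strings. When shared randomness is used, oracle errors may depend on the past but not on randomness that has not yet been used.

## 2 Proximal Gradient Method

The right tolerance body depends on the gradient, which the receiver does not know. Algorithm 1 resolves this by alternation. The current estimate determines a body, and that body determines how the next estimate is encoded.

**Algorithm 1** Proximal Gradient Method with Refinement

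```
Data: x^0, G, number of iterations N, number of refinements J
for k = 0, ..., N-1:
    g := inexact gradient at x^k;   u_0 := 0
    for t = 0, ..., J-1:
        (S.1) η_t := 2^(-t) · 4G²/L;   S_t := S_{η_t}(L x^k - u_t)
        (S.2) obtain u_{t+1} with ‖u_{t+1}‖ ≤ G and g - u_{t+1} ∈ S_t/18
    (S.3) x^{k+1} := P(L x^k - u_J)
```

Only step (S.2) needs information about $g$.

### 2.1 Deterministic Case

We first show that errors in the tolerance body do little harm, even if their Euclidean norm is large.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Let $x\in\operatorname{dom}r$, $\|g-\nabla f(x)\|\le\delta$ and $w=Lx-u$. If $g-u\in\frac12S_\eta(w)$, then*

$$F(P(w))-F^*\le\Big(1-\frac1\kappa\Big)(F(x)-F^*)+\frac\eta2+\frac{\delta^2}L.$$

*Proof.* Let $w^*=Lx-\nabla f(x)$. Up to a constant, $Q_x(y)=\phi(y)-\langle w^*,y\rangle$. Since $\phi(P(w))=\langle w,P(w)\rangle-\psi(w)$, convexity of $D_w$ gives

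$$Q_x(P(w))-\min Q_x=D_w(u-\nabla f(x))\le\tfrac12D_w(2(u-g))+\tfrac12D_w(2(g-\nabla f(x)))\le\frac\eta2+\frac{\delta^2}L.$$

Now use $F(y)\le F(x)+Q_x(y)$ and Assumption 2. □

The next lemma is the key step. It shows that progress made in one body survives the move to the next body. It resembles the engulfing property of sections of convex functions (Gutiérrez & Huang, 2000), but needs only convexity.

**Lemma 7.** *Let $S=S_\eta(Lx-u)$. If $g-u\in\frac12S$ and $g-u'\in\frac1{18}S$, then $g-u'\in\frac12S_{\eta/2}(Lx-u')$.*

*Proof.* Put $w=Lx-u$, $q=u-u'\in\frac59S$ and $v=2(g-u')\in\frac19S$. Then $q\pm4v\in S$, so

$$D_w(q\pm v)\le\tfrac34D_w(q)+\tfrac14D_w(q\pm4v)\le D_w(q)+\frac\eta4.$$

Thus $D_w(q+v)+D_w(q-v)-2D_w(q)\le\eta/2$. The left side is the second difference of $\psi$ at $w+q=Lx-u'$ in direction $v$. □

For a target accuracy $\varepsilon>0$, set

$$\eta=\frac{\varepsilon}{2\kappa},\qquad J=\Big\lceil\log_2\frac{4G^2}{L\eta}\Big\rceil,\qquad N=\Big\lceil\kappa\ln\frac{2\Delta}\varepsilon\Big\rceil. \tag{2}$$

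**Theorem 8.** *Let Assumptions 1–3 hold and $4\delta^2/\mu\le\varepsilon\le\Delta$. Run Algorithm 1 with parameters (2) and any valid choices in (S.2). Then:*

1. *All iterates lie in $\mathcal L$, and $F(x^N)-F^*\le\varepsilon$.*
2. *Each body used contains $\sqrt{L\eta}\,B$ and satisfies $\log_2\mathcal N(RB,S_t)\le\mathcal E(R,\eta)$ for every $R\ge4G$.*
3. *Step (S.2) can be implemented by a deterministic message of $\lceil\mathcal E(36G,\eta)\rceil$ bits.*

*Proof.* Suppose $x=x^k\in\mathcal L$. Since $\|2g\|\le2G=\sqrt{L\eta_0}$, we have $g-u_0\in\frac12S_0$. Applying Lemma 7 $J$ times gives $g-u_J\in\frac12S_\eta(Lx-u_J)$. By Theorem 6,

$$F(x^{k+1})-F^*\le(1-1/\kappa)(F(x^k)-F^*)+\varepsilon/(2\kappa).$$

Induction proves claim 1.

For claim 2, let $w^*=Lx-\nabla f(x)$. Strong convexity of $Q_x$ and $Q_x(x)=0$ give

$$\tfrac L2\|x-P(w^*)\|^2\le-\min Q_x\le F(x)-F^*\le\Delta.$$

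Hence $\|w^*-LP(w^*)\|\le\sqrt{2L\Delta}+G\le2G$. The point $Lx-u_t$ is within $2G$ of $w^*$, so it lies in $\mathcal U_{4G}$. Also $\eta_t\ge\eta$ for $t<J$.

For claim 3, cover $GB$ by $\mathcal N(36GB,S_t)$ translates of $S_t/36$, and fix a point of $GB$ in each. The sender names a translate that contains $g$. Its fixed point is a valid $u_{t+1}$. □

### 2.2 Randomized Case

The encoding above is nonlinear, so its messages cannot be averaged. The next theorem replaces it by a linear one, for an arbitrary body.

**Theorem 9.** *There is a universal $C_0\ge1$ with the following property. Let $S\subset\mathbb R^d$ be closed, convex and symmetric, with $\xi B\subset S$ for some $\xi\in(0,1]$. Let $m\ge1$, $\log_2\mathcal N(C_0B,S)\le m$ and $\beta\in(0,\frac12)$. Then there are a decoder and a random matrix $A$ with at most*

$$\min\{d,\ Cm\ln^{14}(3d)\ln(1/\beta)\}$$

*rows such that, for each fixed $g\in B$, the following holds with probability at least $1-\beta$. We have $\|A\|_{\rm op}\le4\sqrt d$, and from any $y$ with $\|y-Ag\|\le\xi/(32\sqrt d)$ the decoder returns $u\in B$ with $g-u\in S$.*

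The matrix measures one subspace exactly and takes Gaussian measurements of its complement. The proof is in Appendix A.

## 3 Analysis for Distributed Case

All nodes must construct the same body, so they need identical estimates $u_t$. A standard rounding argument provides this.

**Lemma 10.** *Let Assumption 5 hold and let $I\ge1$ be an integer. Suppose each node holds an integer vector with entries in $[-I,I]$. Then all nodes can compute the exact sum in $T=\tau\lceil\lambda^{-1}\ln(8n^{3/2}I)\rceil$ rounds, using $O(\log(2nTI))$ bits per coordinate per message.*

*Proof.* Without rounding, $T$ consensus steps bring each entry within $1/(8n)$ of the mean. Before each step, round all values to the nearest multiple of $1/(4nT)$. Stochastic matrices do not increase the maximum norm. So values stay in $[-I,I]$, and rounding adds at most $1/(8n)$ in total. Multiplying by $n$ and rounding to the nearest integer recovers the sum. □

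We can now state the main algorithmic result.

**Theorem 11.** *In the setting of Section 1.2, let Assumptions 1–3 and 5 hold. Let $4\delta^2/\mu\le\varepsilon\le\Delta$ and $\beta\in(0,\frac12)$, and put*

$$\Lambda=\ln\frac{3nd\chi G_{\rm loc}^2}{\beta\mu\varepsilon}.$$

*With shared randomness, Algorithm 1 can be implemented so that, with probability at least $1-\beta$, all nodes output the same $x^N$ and $F(x^N)-F^*\le\varepsilon$. It uses $N=\lceil\kappa\ln(2\Delta/\varepsilon)\rceil$ oracle calls per node and $O(\chi N\Lambda^2)$ rounds. Each message has*

$$O\Big(\Lambda^{16}\big[1+\mathcal E\big(18C_0G,\ \varepsilon/(2\kappa)\big)\big]\Big)\ \text{bits}.$$

The proof is in Appendix B. Randomness can be avoided at the price of a factor $n$ and of the local gradient bound.

**Theorem 12.** *Under the same assumptions, replace $G$ by $G_{\rm loc}$ in Algorithm 1 and in (2). A deterministic implementation returns a common $\varepsilon$-solution in $O(\chi NJ\log(2n))$ rounds, with messages of $n(1+\lceil\mathcal E(36G_{\rm loc},\eta)\rceil)$ bits.*

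*Proof.* Each node encodes $g_i$ as in Theorem 8, and $u_{t+1}$ is the average of the decoded points. It is valid by convexity, as in geometric monitoring (Sharfman et al., 2007).

Nodes forward a table of the codes they have received. A product of $\tau\lceil\lambda^{-1}\ln(2n)\rceil$ consecutive mixing matrices has all entries at least $1/(2n)$. Hence every code reaches every node within that many rounds. □

**Remark 13.** In Theorem 11, only the average $f$ has to be smooth. Heterogeneity enters only through $\log G_{\rm loc}$.

**Remark 14.** Suppose the nodes draw independent stochastic gradients with bias at most $\delta/2$, variance at most $\sigma^2$ and norm at most $G_{\rm loc}$. Take batches of size at least $4N\sigma^2/(n\beta\delta^2)$. By Chebyshev's inequality, all $N$ averaged gradients are $\delta$-inexact with probability at least $1-\beta$. Theorem 11 then holds with probability at least $1-2\beta$.

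## 4 Lower Bounds and Examples

Fix $r$ and $L$. Consider all instances with

$$n=2,\qquad\mu=L,\qquad\delta=0,\qquad G_{\rm loc}=G,\qquad\Delta=G^2/(32L).$$

Each node knows its own function completely. Both must output the same $\varepsilon$-solution. Let $\mathrm{CC}(G,\varepsilon)$ be the least worst-case number of bits exchanged by a deterministic protocol, in the standard model (Kushilevitz & Nisan, 1997). Define $\mathrm{RCC}(G,\varepsilon)$ in the same way for protocols with shared randomness and success probability at least $1/2$.

**Theorem 15.** *For every proper closed convex $r$ and every $0<\varepsilon\le G^2/(32L)$,*

$$\mathcal E(G/8,2\varepsilon)\ \le\ \mathrm{CC}(G,\varepsilon)\ \le\ 2\Big\lceil\log_2\frac{2G^2}{L\varepsilon}\Big\rceil\,\big\lceil\mathcal E(36G,2\varepsilon)\big\rceil.$$

*Proof.* For the upper bound, run one iteration with $\eta=2\varepsilon$ and the corresponding $J$ from (2). In each refinement the nodes exchange their codes, as in Theorem 12. Since $\kappa=1$, Theorem 6 gives error at most $\varepsilon$.

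For the lower bound we use a fooling set. Let $R=G/4$, $w\in\mathcal U_{G/8}$ and $x^0=P(w)$. For $a,b\in RB$ define

$$f_1(x)=\tfrac L2\|x\|^2-\langle w+a,x\rangle,\qquad f_2(x)=\tfrac L2\|x\|^2-\langle w-b,x\rangle. \tag{3}$$

With $v=(a-b)/2$, we have $F=\phi-\langle w+v,\cdot\rangle$ and $F^*=-\psi(w+v)$.

These instances belong to the class. Assumption 2 holds with $\mu=L$ because $Q_x(y)=F(y)-F(x)$. The initial gap is $D_w(v)\le R^2/(2L)=\Delta$. By strong convexity, $\mathcal L$ has diameter at most $2R/L$. Therefore $\|\nabla f_i\|\le2R+\|Lx^0-w\|+R\le G$ on $\mathcal L$.

Suppose the inputs $(a,a)$ and $(a',a')$ produce the same transcript. Then so do $(a,a')$ and $(a',a)$. Since the nodes agree on their output, all four inputs have the same output $y$. With $v=(a-a')/2$,

$$\phi(y)-\langle w\pm v,y\rangle+\psi(w\pm v)\le\varepsilon.$$

Add the two inequalities and use $\langle w,y\rangle-\phi(y)\le\psi(w)$. This gives $v\in S_{2\varepsilon}(w)$.

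So the vectors $a$ for which $(a,a)$ has a given transcript lie in one translate of $2S_{2\varepsilon}(w)$. Hence there are at least $\mathcal N(\frac G8B,S_{2\varepsilon}(w))$ transcripts. □

Next we compare $\mathcal E$ with the cost of describing a proximal output:

$$\mathcal H(R,\rho)=\sup_{w\in\mathcal U_R}\log_2\mathcal N\big(P(w+RB),\rho B\big).$$

**Theorem 16.** *For every proper closed convex $r$ and all positive $R,\eta,G,\varepsilon$,*

$$\mathcal E(R,\eta)\le2\,\mathcal H\Big(2R,\frac{\sqrt L\,\eta^{3/2}}{4R^2}\Big),\qquad\mathrm{RCC}(G,\varepsilon)\ge\mathcal H\Big(\frac G8,\sqrt{\frac{8\varepsilon}L}\Big)-1.$$

The second inequality is the counting argument of Tsitsiklis & Luo (1987). The first gives an explicit encoding: a message is a multiple of the difference of two proximal outputs. For the nuclear norm, these are two low-rank matrices.

**Corollary 17.** *Let $x\in\mathbb R^{d_1\times d_2}$ and $d=d_1d_2$. Let $r$ be $\nu>0$ times either the sum of the row norms (the $\ell_1$ norm when $d_2=1$) or the nuclear norm (with $d_1\le d_2$). Put $s=\min\{d_1,\lceil G^2/\nu^2\rceil\}$.*

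*Under the assumptions of Theorem 11, each link carries $\tilde O(\chi\kappa\,sd_2)$ bits in total. If $G\ge8\nu$ and $\varepsilon\le cG^2/L$, then*

$$c\,sd_2\log\frac{G^2}{L\varepsilon}\le\mathrm{RCC}(G,\varepsilon)\le\mathrm{CC}(G,\varepsilon)\le C\,sd_2\log^2\frac{dG^2}{L\varepsilon}.$$

Both results are proved in Appendix C.

**Remark 18.** Interaction is necessary. Let $r=\nu\|\cdot\|_1$, $G\ge16\nu$ and $\varepsilon\le\nu^2/(3L)$. In (3), take $w=0$ and $b=-4\nu e_j$. Let the first $\min\{d,\lfloor R^2/(9L\varepsilon)\rfloor\}$ entries of $a$ be $\pm3\sqrt{L\varepsilon}$ and the others zero.

The minimizer has $j$-th entry $(\nu+a_j/2)/L$, so an $\varepsilon$-solution reveals $a_j$. Suppose node 2 must find one after a single message from node 1. By the indexing lower bound (Kremer et al., 1999), success probability $2/3$ requires $\Omega(\min\{d,G^2/(L\varepsilon)\})$ bits.

## 5 Conclusion

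Under the stated assumptions, the message size of a linearly convergent decentralized method can be reduced to the proximal entropy of the shared regularizer, up to logarithms. For two deterministic nodes and condition number one, this quantity is also necessary, up to a constant rescaling of $G$.

Several questions are not settled here. For general $r$, we do not give a polynomial-time construction of the sketch, and its logarithmic factors are large. Our bounds do not characterize randomized complexity for every regularizer. Node-specific regularizers are not covered.

## REFERENCES

D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021. arXiv:2010.08222.

Anonymous. Decentralized proximal gradient method for non-convex composite problems with inexact gradient. Manuscript, n.d.

S. Artstein, V. Milman, and S. Szarek. Duality of metric entropy. *Annals of Mathematics*, 159, 2004.

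A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, and F. Sha. A distributed Frank–Wolfe algorithm for communication-efficient sparse learning. *SDM*, 2015.

E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57, 2011.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

D. Grishchenko, F. Iutzeler, J. Malick, and M.-R. Amini. Distributed learning with sparse communications by identification. *SIAM J. Math. Data Sci.*, 3, 2021.

C. Gutiérrez and Q. Huang. Geometric properties of the sections of solutions to the Monge–Ampère equation. *Trans. AMS*, 352, 2000.

N. Ivkin, D. Rothchild, E. Ullah, V. Braverman, I. Stoica, and R. Arora. Communication-efficient distributed SGD with sketching. *NeurIPS*, 2019.

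H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

Y. Li, X. Liu, J. Tang, M. Yan, and K. Yuan. Decentralized composite optimization with compression. arXiv:2108.04448, 2021.

P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 7, 1991.

N. Michelusi, G. Scutari, and C.-S. Lee. Finite-bit quantization for distributed algorithms with linear convergence. *IEEE Trans. Inf. Theory*, 68, 2022.

V. Milman and G. Pisier. Gaussian processes and mixed volumes. *Annals of Probability*, 15, 1987.

V. Milman and S. Szarek. A geometric lemma and duality of entropy numbers. *Geometric Aspects of Functional Analysis*, LNM 1745, 2000.

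G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

I. Sharfman, A. Schuster, and D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Trans. Database Syst.*, 32, 2007.

J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

W. Zheng, A. Bellet, and P. Gallinari. A distributed Frank–Wolfe framework for learning low-rank matrices with the trace norm. *Machine Learning*, 107, 2018.

## A Proofs for the Non-Distributed Case

Let $Z$ be a standard Gaussian vector and $\omega(Y)=\mathbb E\sup_{y\in Y}\langle y,Z\rangle$. Write $\Pi_E$ for the orthogonal projection onto $E$, $K^\circ$ for the polar of $K$, and $\|\cdot\|_K$ for the gauge of $K$.

We use these standard facts:

- Linear contractions do not increase $\omega$.
- A finite set $Y\subset\rho B$ has $\omega(Y)\le\rho\sqrt{2\ln|Y|}$.
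- A symmetric set $Y$ lies in $\sqrt{\pi/2}\,\omega(Y)B$.
- A $\rho$-separated subset $Y'\subset Y$ satisfies $\rho\sqrt{\ln|Y'|}\le C\omega(Y)$ (Sudakov).

We also use two theorems about a symmetric convex body $K\subset\mathbb R^k$.

**Duality of entropy** (Artstein et al., 2004). There are universal $a_0,b_0\ge1$ such that $\ln\mathcal N(K,B)\le b_0\ln\mathcal N(a_0B,K^\circ)$.

**The $MM^*$ estimate** (Figiel, Tomczak-Jaegermann and Pisier; see Pisier, 1989). There is a positive definite $U$ such that $\omega(UK)\,\omega(U^{-1}K^\circ)\le Ck\ln(2k)$.

### A.1 Two geometric lemmas

Fix an integer $1\le m\le d$ and let $\ell=\ln(3d)$. Call a nonempty finite symmetric set $Y\subset\mathbb R^d$ *admissible* if $|Y|\le e^m$ and $\mathcal N(\operatorname{conv}Y,B)\le e^m$. Orthogonal projections preserve admissibility.

Local widths of such polytopes were studied by Milman & Szarek (2000). The first proof below uses Maurey's sampling method, and the second uses the halving argument of Milman & Pisier (1987). We prove the forms we need in full.

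**Lemma 19.** *Let $Y$ be admissible, $K=\operatorname{conv}Y$, and $\omega(Y)\le\Gamma\sqrt m$ with $\Gamma\ge1$. For $\rho=\ell^{3/2}\sqrt\Gamma$,*

$$\omega(K\cap\rho B)\le C\rho\sqrt m.$$

*Proof.* Put $M=\Gamma\sqrt m$ and choose $j_*$ with $m\le2^{j_*}<2m$. Then $j_*+1\le C\ell$.

For $0\le j<j_*$, Sudakov's inequality gives a $CM2^{-j/2}$-net $Y_j\subset Y$ with at most $e^{2^j}$ points. Set $Y_{j_*}=Y$ and $Y_{-1}=\{0\}$. Differences of nearest points in consecutive nets form sets $I_j$ with

$$Y\subset\sum_{j=0}^{j_*}I_j,\qquad I_j\subset2K\cap CM2^{-j/2}B,\qquad\ln|I_j|\le2^{j+1}.$$

Let $s_j=\lceil\Gamma m2^{-j}\rceil$. Let $\mathcal X$ be the set of sums $\sum_jx_j'$ in which $x_j'$ is an average of $s_j$ elements of $I_j$. This set does not depend on $Z$, and

$$\mathcal X\subset C\ell K,\qquad\ln|\mathcal X|\le\sum_js_j2^{j+1}\le C\ell\Gamma m.$$

Define $\sigma(Z)^2=\sum_js_j^{-1}\max_{y\in I_j}\langle y,Z\rangle^2$. Each maximum has expectation at most $CM^2$. Hence $\mathbb E\sigma(Z)^2\le CM^2/\Gamma=C\Gamma m$.

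Fix $Z$ and $x\in K\cap\rho B$. Write $x=\sum_jx_j$ with $x_j\in\operatorname{conv}I_j$. Replace each $x_j$, independently, by the average of $s_j$ independent samples from $I_j$ with mean $x_j$. The result $x'\in\mathcal X$ satisfies, in expectation over the sampling,

$$\mathbb E\|x'-x\|^2\le\sum_j\frac{CM^22^{-j}}{s_j}\le C\ell\Gamma,\qquad\mathbb E\langle x'-x,Z\rangle^2\le\sigma(Z)^2.$$

By Markov's inequality, some outcome has both $\|x'-x\|\le C\sqrt{\ell\Gamma}$ and $\langle x-x',Z\rangle\le2\sigma(Z)$.

By admissibility, we can assign to each $x'\in\mathcal X$ one of at most $e^m$ fixed centers $z(x')$, with $\|x'-z(x')\|\le C\ell$. For the outcome just chosen, $\|z(x')\|\le C\rho$. Therefore

$$\sup_{x\in K\cap\rho B}\langle x,Z\rangle\le2\sigma(Z)+\max_{x'\in\mathcal X}\langle x'-z(x'),Z\rangle+\max_{\text{centers }z:\ \|z\|\le C\rho}\langle z,Z\rangle.$$

The three expectations are at most $C\sqrt{\Gamma m}$, $C\ell\sqrt{\ell\Gamma m}$ and $C\rho\sqrt m$. □

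**Lemma 20.** *For every admissible $Y$ there is a subspace $V$ with $\dim V\le Cm\ell$ and $\omega(\Pi_{V^\perp}Y)\le C\ell^7\sqrt m$.*

*Proof.* **Step 1: splitting.** Let $Y,K,\Gamma,\rho$ be as in Lemma 19. Let $E\subset\operatorname{span}Y$ have dimension $k\ge C_1m$, where $C_1$ is a large constant. Then $K_E=\Pi_EK$ is a body in $E$. Take $U$ from the $MM^*$ estimate for it.

Split $E=E_-\oplus E_+$, where $E_-$ is spanned by eigenvectors of $U$ for its $k'=\lfloor k/2\rfloor$ smallest eigenvalues. Let $a$ be the largest of those eigenvalues. By contraction,

$$\omega(\Pi_{E_+}K)\le\omega(UK_E)/a,\qquad\omega_-:=\omega(\Pi_{E_-}K_E^\circ)\le a\,\omega(U^{-1}K_E^\circ).$$

Thus $\omega(\Pi_{E_+}K)\le Ck\ell/\omega_-$.

Put $Z_-=\Pi_{E_-}Z$, so that $\omega_-=\mathbb E\|Z_-\|_{K_E}$. With probability at least $1/2$, both $\|Z_-\|_{K_E}\le4\omega_-$ and $\|Z_-\|^2\ge k'/2$ hold. The point $Z_-/\max\{\|Z_-\|_{K_E},\|Z_-\|/\rho\}$ lies in $K_E\cap\rho B$. Lemma 19, applied to $\Pi_EY$, gives

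$$\tfrac12\min\Big\{\frac{k'}{8\omega_-},\ \rho\sqrt{k'/2}\Big\}\le\omega(K_E\cap\rho B)\le C\rho\sqrt m.$$

If $C_1$ is large enough, the minimum must be its first term. Hence $\omega(\Pi_{E_+}K)\le C\ell\rho\sqrt m$.

**Step 2: improving the width.** Start from $E=\operatorname{span}Y$ and repeatedly replace $E$ by $E_-$. After at most $C\ell$ splits, a subspace $V'$ of dimension less than $C_1m$ remains. Summing the widths of the discarded parts gives

$$\omega(\Pi_{V'^\perp}Y)\le C_2\ell^{7/2}\sqrt\Gamma\,\sqrt m.$$

So if $\Gamma>4C_2^2\ell^7$, removing $C_1m$ dimensions halves $\Gamma$.

**Step 3: initialization.** Greedily choose $y_i\in Y$ at distance more than $2m$ from the span of the previous choices. If $2m$ choices were possible, the $4^m$ points $\frac1{2m}\sum_i\pm y_i\in K$ would be more than $2$ apart, as one sees from the last differing sign. This contradicts admissibility.

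After removing fewer than $2m$ dimensions, the set therefore lies in $2mB$, and we may take $\Gamma=3m$. At most $C\ell$ applications of Step 2 finish the proof. □

### A.2 Proof of Theorem 9

Take $C_0=16a_0$, $S'=S\cap C_0B$ and $K=(S')^\circ\subset\xi^{-1}B$. Moving the centers of a cover into $C_0B$ shows that

$$\mathcal N(8a_0B,S')=\mathcal N(C_0B,2S')\le\mathcal N(C_0B,S)\le2^m.$$

Duality of entropy, applied to $8K$, gives $\ln\mathcal N(K,B/8)\le b_0m$.

Take a maximal subset of $K$ with pairwise distances greater than $1/4$, and let $Y$ be its symmetrization. Then $K\subset Y+B/4$, and $Y$ satisfies the two admissibility bounds with parameter $m'=\lceil b_0m+1\rceil$. Define the seminorm $p(v)=\max_{z\in Y}\langle z,v\rangle$.

If $m'>d$, or if the construction below has more than $d$ rows, take $A$ to be the identity. Otherwise take $V$ from Lemma 20, and put $E=V^\perp$ and $M=C\ell^7\sqrt m\ge\omega(\Pi_EY)$. The rows of $A$ are an orthonormal basis of $V$, followed by $Z_j/\sqrt k$ for $k$ independent standard Gaussian vectors $Z_j$ in $E$.

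We analyze $A^\top Ag$ as in Mathé (1991). If $\Pi_Eg=0$, it equals $g$. Otherwise let $e=\Pi_Eg/\|\Pi_Eg\|$ and $\gamma_j=\langle Z_j,e\rangle$. In distribution,

$$A^\top Ag-g=\|\Pi_Eg\|\Big[\Big(\frac{\|\gamma\|^2}k-1\Big)e+\frac{\|\gamma\|}kZ'\Big],$$

where $Z'$ is standard Gaussian in $E\cap e^\perp$ and independent of $\gamma$.

The seminorm $p$ is $CM$-Lipschitz on $E$, and $\mathbb Ep(Z')\le M$. For $k\ge\ln(1/\beta)$, Gaussian and chi-square concentration give

$$p(A^\top Ag-g)\le CM\sqrt{\ln(1/\beta)/k}$$

with probability at least $1-\beta/2$. Choose $k=\lceil CM^2\ln(1/\beta)\rceil$ so that this is at most $1/8$. With probability at least $1-\beta/2$, we also have

$$\|A\|_{\rm op}\le1+\sqrt{d/k}+\sqrt{2\ln(2/\beta)/k}\le4\sqrt d.$$

The number of rows is $\dim V+k\le Cm\ell^{14}\ln(1/\beta)$.

The decoder minimizes $p(u-A^\top y)$ over $u\in B$. On the two events above, $\|A^\top(y-Ag)\|\le\xi/8$. Hence $p(g-A^\top y)\le1/4$, and so $p(g-u)\le1/2$. For every $z\in K$,

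$$\langle z,g-u\rangle\le p(g-u)+\tfrac14\|g-u\|\le1.$$

Therefore $g-u\in K^\circ=S'\subset S$. □

## B Distributed Case

### B.1 Proof of Theorem 11

Suppose all previous refinements have succeeded, so the nodes share $x^k$ and $u_t$. They apply Theorem 9 with

$$S=\frac{S_t}{18G},\qquad\xi=\frac{\sqrt{L\eta}}{18G},\qquad m=1+\mathcal E(18C_0G,\eta)$$

and failure probability $\beta/(NJ)$. Its hypotheses hold by Theorem 8. They draw a common matrix $A$ using fresh randomness, so $g/G\in B$ is fixed before $A$ is drawn.

Node $i$ rounds $Ag_i/G$ to the grid of mesh $\xi/(16d)$. When $\|A\|_{\rm op}\le4\sqrt d$, the resulting integers are bounded by $I=O(d^{3/2}G_{\rm loc}/\sqrt{\mu\varepsilon})$. By Lemma 10, all nodes obtain the same exact average $y$ of the rounded vectors.

Since $A$ has at most $d$ rows, $\|y-Ag/G\|\le\xi/(32\sqrt d)$. Every node decodes the same vector and multiplies it by $G$. Except with probability $\beta/(NJ)$, this is a valid $u_{t+1}$.

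A union bound over the first failed refinement, together with Theorem 8, proves correctness. Finally, $J$, $\ln I$ and $\ln(NJ/\beta)$ are all $O(\Lambda)$. Each refinement therefore takes $O(\chi\Lambda)$ rounds, and each message has $O(m\Lambda^{15})$ coordinates of $O(\Lambda)$ bits. □

## C Lower Bounds and Examples

### C.1 Proof of Theorem 16

Fix $w\in\mathcal U_R$ and $e\in RB$. Let $h(z)=\psi(w+z)+\psi(w-z)-2\psi(w)$, and let $v$ minimize

$$\tfrac12\|v-e\|^2+\frac{R^2}{2\eta}h(2v).$$

Comparison with $v=0$ gives $h(2v)\le\eta$, so $v\in\frac12S_\eta(w)$. The optimality condition is

$$e-v=\frac{R^2}\eta\big[P(w+2v)-P(w-2v)\big]. \tag{4}$$

Monotonicity of $P$ gives $\langle e-v,v\rangle\ge0$, so $\|v\|\le R$.

Let $\rho=\sqrt L\,\eta^{3/2}/(4R^2)$. Replace the two proximal outputs in (4) by centers of a $\rho$-cover of $P(w+2RB)$. The right side moves by at most $\frac12\sqrt{L\eta}$, that is, by a vector of $\frac12S_\eta(w)$. So $e$ lies in a translate of $S_\eta(w)$ determined by two centers. This proves the first inequality.

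For the second, use (3) with $b=0$. The minimizers range over $P(w+\frac G8B)$. Take a maximal family of them with pairwise distances greater than $\sqrt{8\varepsilon/L}$. Its size is at least the covering number at that radius.

By strong convexity, no point is an $\varepsilon$-solution of two of these instances. For fixed randomness, a protocol of $k$ bits gives node 2 at most $2^k$ possible outputs. Success probability $1/2$ therefore requires $2^k$ to be at least half the size of the family. □

### C.2 Proof of Corollary 17

Call the number of nonzero rows, or the rank in the nuclear case, the *order* of a matrix. Every subgradient of $r$ at a matrix of order $k$ has norm at least $\nu\sqrt k$.

If $w\in\mathcal U_R$, then $w+RB\subset\mathcal U_{2R}$. So $P(w+RB)-P(w)$ consists of matrices of norm at most $R/L$ and order at most $k=\min\{d_1,\lfloor5R^2/\nu^2\rfloor\}$.

Matrices of order at most $k$ in the unit ball have a $\rho$-cover of logarithmic size $O(kd_2\log(2+d+1/\rho))$. For rows, take a union over supports. For rank, see Candès & Plan (2011). Hence

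$$\mathcal H(R,\rho)\le Ckd_2\log\big(2+d+R/(L\rho)\big).$$

Theorems 16, 11 and 15 now give the upper bounds.

For the lower bound, put $R=G/8\ge\nu$ and $k=\min\{d_1,\lfloor R^2/\nu^2\rfloor\}\ge cs$. Let $U$ have unit vectors in its first $k$ rows, orthonormal in the nuclear case, and zeros elsewhere. For $w=tU$ with $t>\nu$, we have $w-LP(w)=\nu U$, so $w\in\mathcal U_R$.

Let $v\in RB$ be supported on those rows. For large $t$, the matrix $w+v-LP(w+v)$ is $\nu$ times the row normalization, or the polar factor, of the nonzero block of $w+v$. It tends to $\nu U$ uniformly in $v$ as $t\to\infty$. Thus $P(w+v)-P(w)\to v/L$ uniformly.

For large $t$, a $\rho$-cover of $P(w+RB)$ therefore gives a $2\rho$-cover of a ball of radius $R/L$ in dimension $kd_2$. Comparing volumes,

$$\mathcal H(R,\rho)\ge kd_2\log_2\frac R{2L\rho}.$$

Apply Theorem 16 with $\rho=\sqrt{8\varepsilon/L}$. □
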